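\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hypertexnames=false]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}

\title{Adaptive bias-aware meta-analysis: beyond the folded-normal interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bias-aware meta-analysis seeks a confidence interval for a target effect from $J$ studies whose biases are fixed, unknown, and at most $B$ in absolute value. Zou and Ding (2026) found the shortest fixed-length interval centered at the fixed-effect estimator. However, that interval is always longer than $2B$, whereas the identified set has length $2B$ minus the range of the study effects. We propose a confidence set that has finite-sample coverage under the same model and never extends more than $1.26/J$ standard errors beyond their interval. For bounded effects it shrinks to the identified set, and it attains the best possible first-order constant in two regimes without being told which one holds. If the effects are drawn from finitely many values, its endpoints converge at rate $J^{-1/2}$ and attain the power envelope of all valid confidence sets. If the effect distribution has an absolutely continuous part, the optimal endpoints are given by the extreme nodes of its Gauss quadrature with about $\log J/(2\log\log J)$ points. For densities with power-law edges, the optimal overshoot is then $(\log\log J/\log J)^2$ times the range of the effects times a squared Bessel zero. The resulting maximum bias for significance converges to the largest absolute study effect rather than to the absolute mean effect.
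\end{abstract}

\section{Introduction to bias-aware meta-analysis}

\subsection{Literature review and critiques}

Fixed-effect meta-analysis (FEMA) requires every study to be unbiased for the target effect, and random-effects meta-analysis requires the biases to have mean zero. \citet{zou2026} proposed bias-aware meta-analysis (BAMA), which requires only a bound on the biases. Their main theorem keeps the FEMA estimate and standard error and shows that a folded-normal critical value gives the shortest valid interval of that form. It also characterizes the maximum bias for significance, a relative of the b-value of \citet{lin2026}. Fixed-length intervals of this kind were studied by \citet{donoho1994}, and \citet{armstrong2018} showed that little can be gained over them at the center of a convex, centrally symmetric parameter space.

In BAMA, however, that center corresponds to homogeneous studies, while the model is meant for heterogeneous ones. The folded-normal interval guards against all studies having the largest allowed bias in the same direction. If the studies disagree, the data rule this case out, but the interval does not respond. Its excess length does not vanish even with infinitely many studies.

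The target in BAMA is partially identified \citep{imbens2004} by an intersection of study-specific bounds \citep{chernozhukov2013}; see \citet{balaji2026} for recent work on combining such bounds across data sources. With many studies, the task is to bound the largest and smallest of many normal means. Several related rates are known for equal variances. Estimators of a support endpoint based on the sample maximum have error of order $(\log J)^{-1/2}$, up to a factor $\log\log J$ \citep{goldenshluger2004,brunel2021}, and \citet{meister2006} estimated the endpoint from moments. \citet{carpentier2021} showed that the minimax rate for the smallest mean is $(\log J)^{-3/2}$ when half of the means equal it. \citet{kania2025} derived minimax rates for testing that a normal mean lies in an $\ell_p$ ball. These results do not say how short a valid BAMA interval can be at a given distribution of the effects.

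\subsection{Our contributions and paper organization}

We construct one confidence set, the \emph{adaptive BAMA set}. It is valid for every number of studies, all known variances, and all fixed biases within the bound. It is never appreciably longer than the folded-normal interval, and it removes the excess length of that interval in the limit.

We then determine the best attainable endpoints, including constants, and show that this set attains them. For effects in $m$ clusters, with $m$ unknown, we obtain the exact local power envelope. The folded-normal interval attains this envelope if $m=1$ and not otherwise. The key step is a sign property: the efficient score for the top cluster has nonpositive mean at \emph{every} effect below that cluster. For diffuse effects, we show that the best attainable set is determined by a Gauss quadrature with about $\log J/(2\log\log J)$ nodes. The folded-normal interval corresponds to one node.

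Our tools have earlier sources. Projecting a band for a marginal distribution function is the $F$-localization of \citet{ignatiadis2022}, which \citet{petrou2026} extended to unequal variances. Our pilot estimator follows the moment method of \citet{lindsay1989}, and our score test is a version of the $C(\alpha)$ test of \citet{neyman1959}. Spending a little of the level to decide which constraint can bind is common for moment inequalities \citep{romano2014}. The sign property rests on variation diminishing \citep{karlin1968}, and the lower bound for diffuse effects rests on moment matching \citep{cai2011,wu2020}. To our knowledge, the two efficiency bounds and their attainment under BAMA are new.

Section~\ref{sec:review} reviews BAMA. Section~\ref{sec:adaptive} defines the adaptive set and gives its basic guarantees, and Section~\ref{sec:efficiency} establishes its efficiency. Sections~\ref{sec:practice} and~\ref{sec:example} offer recommendations and an example, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the supplementary materials.

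\section{BAMA: review and critiques}
\label{sec:review}

\subsection{The folded-normal interval}

\begin{assumption}[BAMA model]
\label{ass:bama}
The estimates $\hat\tau_j\sim N(\tau_j,\sigma_j^2)$, $j=1,\ldots,J$, are independent, with $J\geq2$ and known $\sigma_j>0$. The target $\tau$ satisfies $\max_j|\tau_j-\tau|\leq B$ for a given $B\geq0$.
\end{assumption}

Let $\sigma_{\FE}^{-2}=\sum_j\sigma_j^{-2}$ and $\hat\tau_{\FE}=\sigma_{\FE}^2\sum_j\sigma_j^{-2}\hat\tau_j$. The standardized bias level of \citet{zou2026} is $b=B/(\sqrt J\sigma_{\FE})$, a known multiple of $B$.

Fix $\zeta\in(0,1/2)$. Call a random set $\cC=\cC(B)$ \emph{valid} if $\PP(t\in\cC)\geq1-\zeta$ for all $t$ and all fixed effects with $\max_j|\tau_j-t|\leq B$. The \emph{maximum bias for significance} of a family of valid sets is
\[
\overline B(\cC)=\inf\{B\geq0:0\in\cC(B)\}.
\]

Let $\Phi$ and $z_p$ be the standard normal distribution function and $p$ quantile, and let $L_\zeta(x)$ be the $1-\zeta$ quantile of $|N(x,1)|$. For $x\geq0$,
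\begin{equation}
\label{eq:L}
x+z_{1-\zeta}\leq L_\zeta(x)\leq x+z_{1-\zeta/2}.
\end{equation}
By Theorem~1 of \citet{zou2026}, the shortest valid interval with center $\hat\tau_{\FE}$ and nonrandom radius is
\[
\cC_{\FE}=\{t:|\hat\tau_{\FE}-t|\leq\sigma_{\FE}L_\zeta(B/\sigma_{\FE})\}.
\]
Its maximum bias for significance is within $z_{1-\zeta/2}\sigma_{\FE}$ of $|\hat\tau_{\FE}|$.

\subsection{The identified set}

If the effects were known, the targets allowed by Assumption~\ref{ass:bama} would form the interval
\begin{equation}
\label{eq:identified}
\Big[\max_j\tau_j-B,\ \min_j\tau_j+B\Big].
\end{equation}
By \eqref{eq:L}, the length of $\cC_{\FE}$ exceeds that of \eqref{eq:identified} by more than the range of the effects. Likewise, zero belongs to \eqref{eq:identified} only when $B\geq\max_j|\tau_j|$. For any valid family, $\overline B(\cC)$ is a $1-\zeta$ lower confidence limit for $\max_j|\tau_j|$, but $\overline B(\cC_{\FE})$ estimates the absolute value of an average effect.

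\section{Adaptive BAMA}
\label{sec:adaptive}

\subsection{Basic framework}

Set $s=\max_j\sigma_j$ and
\[
\alpha=\frac{\zeta}{3(J+1)},\qquad
\zeta'=\zeta-3\alpha,\qquad
c_J=z_{1-\alpha/(2J)},\qquad
\epsilon_J=\sqrt{\frac{\log(2J/\alpha)}{2J}}+\frac1J .
\]
The construction has three ingredients.

First, we bring all studies to the noise level $s$. For a distribution $H$, define
\[
\hat F(y)=\frac1J\sum_{j=1}^J\Phi\bigg(\frac{y-\hat\tau_j}{(s^2-\sigma_j^2)^{1/2}}\bigg),
\qquad
F_H(y)=\int\Phi\Big(\frac{y-x}{s}\Big)\,dH(x),
\]
where a summand with $\sigma_j=s$ means $1(\hat\tau_j\leq y)$. Then $\E\hat F=F_{G_J}$, where $G_J$ is the empirical distribution of $\tau_1,\ldots,\tau_J$.

Second, we need scores for the extreme atoms of a finite mixture. Let $\vartheta=(x_1,\ldots,x_m,w_1,\ldots,w_{m-1})$ describe a distribution with atoms $x_1<\cdots<x_m$ and positive weights $w_1,\ldots,w_m$. With $\phi_\sigma$ the $N(0,\sigma^2)$ density, put
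\[
f_{\vartheta,\sigma}(y)=\sum_{i=1}^m w_i\phi_\sigma(y-x_i).
\]
Let $h^+_{\vartheta,\sigma}$ be the efficient score for $x_m$, that is, the residual of $\partial_{x_m}\log f_{\vartheta,\sigma}$ after projection on the other $2m-2$ scores in $L^2(f_{\vartheta,\sigma})$. Let $h^-_{\vartheta,\sigma}$ be minus the efficient score for $x_1$. Write
\[
\cI_\pm(\vartheta,\sigma)=\int (h^\pm_{\vartheta,\sigma})^2f_{\vartheta,\sigma}.
\]
These numbers are positive because the scores are linearly independent.

\begin{proposition}[Sign of the efficient score]
\label{prop:sign}
Let $Y\sim N(\theta,\sigma^2)$. Then $\E h^+_{\vartheta,\sigma}(Y)\leq0$ for every $\theta\leq x_m$, and $\E h^-_{\vartheta,\sigma}(Y)\leq0$ for every $\theta\geq x_1$.
\end{proposition}

By Proposition~\ref{prop:sign}, a score computed from a working mixture can test whether all effects lie below $x_m$, even when the effects have nothing to do with that mixture.

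Third, we choose the working mixture from a pilot consisting of the first $J_0=\lfloor J^{4/5}\rfloor$ studies, in an order fixed in advance. With $\He_k$ the monic Hermite polynomials orthogonal under $N(0,1)$, let
\[
\tilde\mu_k=\frac1{J_0}\sum_{j\leq J_0}\sigma_j^k\He_k(\hat\tau_j/\sigma_j),
\qquad
\tilde D_k=\det(\tilde\mu_{i+i'})_{0\leq i,i'\leq k}.
\]
Let $\tilde m$ be the smallest integer $k\in[1,2+\log\log J]$ with $\tilde D_k\leq J^{-1/4}s^{k(k+1)}$. If there is none, the pilot returns nothing. Otherwise $\tilde D_0,\ldots,\tilde D_{\tilde m-1}$ are positive, so a unique distribution with $\tilde m$ atoms has moments $\tilde\mu_0,\ldots,\tilde\mu_{2\tilde m-1}$ \citep{lindsay1989}. The pilot returns its parameter $\tilde\vartheta$, with atoms $\tilde x_1<\cdots<\tilde x_{\tilde m}$.

\subsection{Confidence sets and the maximum bias for significance}

The adaptive BAMA set $\hC=\hC(B)$ consists of all $t$ that pass four checks.
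\begin{enumerate}[label=(C\arabic*)]
\item $|\hat\tau_{\FE}-t|\leq\sigma_{\FE}L_{\zeta'}(B/\sigma_{\FE})$.
\item $|\hat\tau_j-t|\leq B+c_J\sigma_j$ for every $j$.
\item $\|\hat F-F_H\|_\infty\leq\epsilon_J$ for some distribution $H$ on $[t-B,t+B]$.
\item The score test below is inactive or does not reject.
\end{enumerate}
The score test is inactive unless the pilot returns at least two atoms and
\begin{equation}
\label{eq:guard}
|\hat\tau_{\FE}-t|\leq B-2z_{1-\alpha/2}\sigma_{\FE}.
\end{equation}
If $t\leq(\tilde x_1+\tilde x_{\tilde m})/2$, obtain $\vartheta$ from $\tilde\vartheta$ by moving the largest atom to $t+B$, and put $h_j=h^+_{\vartheta,\sigma_j}$. Otherwise move the smallest atom to $t-B$ and put $h_j=h^-_{\vartheta,\sigma_j}$. The test is also inactive if this move breaks the strict ordering of the atoms. When active, it rejects if
\[
S=\frac{\sum_{j>J_0}h_j(\hat\tau_j)}{\{\sum_{j>J_0}h_j(\hat\tau_j)^2\}^{1/2}}>q.
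\]
Here $q$ is the smallest number not below $z_{1-\zeta}$ such that, with the functions $h_j$ held fixed, $\PP(S>q)\leq\zeta'$ for all effects in $[t-B,t+B]$.

\begin{theorem}[Adaptive BAMA set]
\label{thm:valid}
Suppose Assumption~\ref{ass:bama} holds.
\begin{enumerate}[label=(\alph*)]
\item The set $\hC$ is valid.
\item For all data, every point of $\hC$ is within $\sqrt{\pi/2}\,\sigma_{\FE}/J$ of $\cC_{\FE}$.
\item With probability at least $1-\alpha$,
\[
\hC\subseteq\Big[\max_j(\tau_j-2c_J\sigma_j)-B,\ \min_j(\tau_j+2c_J\sigma_j)+B\Big].
\]
\item Let $J\to\infty$ with the $|\tau_j|$, the $\sigma_j$ and $B$ bounded. Suppose $G_J$ converges weakly to a distribution whose support has convex hull $[a_-,a_+]$. For every $\eta>0$, with probability tending to one,
\[
\hC\subseteq[a_+-B-\eta,\ a_-+B+\eta],
\qquad
\overline B(\hC)\geq\max(a_+,-a_-)-\eta .
\]
\end{enumerate}
\end{theorem}

In Theorem~\ref{thm:valid}(a), both (C1) and (C4) run at nearly the full level $\zeta$. Condition \eqref{eq:guard} makes this possible, because at any admissible effects at most one of the two has an appreciable chance of rejecting. Parts (c) and (d) describe two ways to approach the identified set: precise studies, or many studies.

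\begin{remark}[Some enlargement is necessary]
If $\tau_j=t+B$ for all $j$, then $\cC_{\FE}$ covers $t$ with probability exactly $1-\zeta$. A valid set that is always contained in $\cC_{\FE}$ can therefore drop $t$ only on a Lebesgue null set of data. By Fubini's theorem, it has the same measure as $\cC_{\FE}$ almost surely. Thus the margin in Theorem~\ref{thm:valid}(b) cannot be zero for a set that improves on $\cC_{\FE}$.
\end{remark}

\section{Efficiency of adaptive BAMA}
\label{sec:efficiency}

We continue to require validity at all fixed effects. To compare valid sets, we average their performance over effects drawn from a distribution $G$. A competing set may depend on $G$, whereas $\hC$ does not.

\begin{assumption}[Effect distribution]
\label{ass:G}
The effects are independent draws from a fixed distribution $G$ whose support has convex hull $[a_-,a_+]$, of finite length $W=a_+-a_-$. Given the effects, the estimates are independent $N(\tau_j,\sigma_j^2)$. As $J\to\infty$, the $\sigma_j$ stay in a compact subset of $(0,\infty)$, and $B=B_J$ is bounded with $\liminf B>W/2$.
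\end{assumption}

Under Assumption~\ref{ass:G}, the endpoints of \eqref{eq:identified} approach $a_+-B$ and $a_-+B$. Those of $\cC_{\FE}$ approach $\mu-B$ and $\mu+B$, where $\mu$ is the mean of $G$.

\subsection{Clustered effects}

Suppose $G$ has $m\geq1$ atoms and parameter $\vartheta_0$. Define
\begin{equation}
\label{eq:sigmapm}
\sigma_\pm^{-2}=\sum_{j=1}^J\cI_\pm(\vartheta_0,\sigma_j).
\end{equation}

\begin{theorem}[Efficiency with clustered effects]
\label{thm:cluster}
Suppose Assumption~\ref{ass:G} holds and $G$ has finite support.
\begin{enumerate}[label=(\alph*)]
\item The endpoints of $\hC$ satisfy
\[
\frac{\inf\hC-(a_+-B)}{\sigma_+}\Rightarrow N(-z_{1-\zeta},1),
\qquad
\frac{\sup\hC-(a_-+B)}{\sigma_-}\Rightarrow N(z_{1-\zeta},1).
\]
\item For every sequence of valid sets $\cC$ and every $r\geq0$,
\[
\liminf_{J\to\infty}\PP(a_+-B-r\sigma_+\in\cC)\geq\Phi(z_{1-\zeta}-r),
\]
and the same bound holds for the point $a_-+B+r\sigma_-$.
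\item If $a_++a_->0$, then $\{\overline B(\hC)-a_+\}/\sigma_+\Rightarrow N(-z_{1-\zeta},1)$. Every sequence of valid families satisfies $\liminf\PP\{\overline B(\cC)\leq a_+-r\sigma_+\}\geq\Phi(z_{1-\zeta}-r)$ for $r\geq0$. The case $a_++a_-<0$ is symmetric.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:cluster}(a), $\PP(\inf\hC\leq a_+-B-r\sigma_+)\to\Phi(z_{1-\zeta}-r)$. By (b), no valid set has a smaller limit for any $r\geq0$. At each endpoint, the overshoot of $\hC$ is therefore asymptotically the smallest possible in the stochastic order.

When $m=1$, we have $\cI_\pm=\sigma^{-2}$ and $\sigma_\pm=\sigma_{\FE}$. In this case Theorem~\ref{thm:cluster} shows that the folded-normal interval is asymptotically optimal among all valid sets, not only among symmetric intervals. When $m\geq2$, its total overshoot tends to $W$, while the optimal overshoot has order $J^{-1/2}$.

\begin{remark}[The cost of arbitrary fixed biases]
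With equal variances, $\sigma_+^2$ is the Cram\'er--Rao bound for $a_+$ in the mixture model with known $m$. Validity at all fixed biases then costs nothing to first order. With unequal variances, \eqref{eq:sigmapm} projects out the nuisance parameters study by study, so it is at most the parametric information. The reason is that BAMA allows the bias of a study to depend on its variance.
\end{remark}

\subsection{Diffuse effects}

Suppose $G$ has infinite support. Let $p_n$ be its orthonormal polynomial of degree $n$, with smallest zero $l_n$ and largest zero $u_n$. These are the extreme nodes of the $n$-point Gauss quadrature of $G$. Define
\[
\cT_n=[u_n-B,\ l_n+B],\qquad M_n=\max(u_n,-l_n),\qquad N_J=\frac{\log J}{2\log\log J}.
\]
The intervals $\cT_n$ decrease from $\cT_1=[\mu-B,\mu+B]$ to $[a_+-B,a_-+B]$. Let $\mathrm j_\nu$ denote the first positive zero of the Bessel function of the first kind of order $\nu$.

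\begin{theorem}[Efficiency with diffuse effects]
\label{thm:diffuse}
Suppose Assumption~\ref{ass:G} holds and $G$ has a nonzero absolutely continuous part. Fix $\eta\in(0,1)$ and let $n_\pm=\lfloor(1\pm\eta)N_J\rfloor$.
\begin{enumerate}[label=(\alph*)]
\item With probability tending to one,
\[
\cT_{n_+}\subseteq\hC\subseteq\cT_{n_-},
\qquad
M_{n_-}\leq\overline B(\hC)\leq M_{n_+}.
\]
\item Every sequence of valid families satisfies
\[
\inf_{t\in\cT_{n_+}}\PP(t\in\cC)\geq1-\zeta-o(1),
\qquad
\PP\{\overline B(\cC)\leq M_{n_+}\}\geq1-\zeta-o(1).
\]
\item Suppose $G$ has density $(a_+-x)^{\nu_+}(x-a_-)^{\nu_-}\psi(x)$, where $\nu_\pm>-1$ and $\psi$ is continuous and positive on $[a_-,a_+]$. Then
\begin{align*}
(a_+-B)-\inf\hC&=\{1+o_{\PP}(1)\}\,W\,\mathrm j_{\nu_+}^2\Big(\frac{\log\log J}{\log J}\Big)^2,\\
\sup\hC-(a_-+B)&=\{1+o_{\PP}(1)\}\,W\,\mathrm j_{\nu_-}^2\Big(\frac{\log\log J}{\log J}\Big)^2 .
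\end{align*}
For any sequence of valid sets, each overshoot is at least $1-\eta$ times the corresponding leading term with probability at least $1-\zeta-o(1)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:diffuse} has a simple interpretation. The studies reveal about $2N_J$ moments of $G$, and the Gauss quadrature has the narrowest support among distributions with those moments. Parts (a) and (b) need no smoothness and allow atoms and gaps in the support. In part (c), the leading term does not involve $\zeta$, $B$ or the variances, and $\hC$ attains it without knowing $\nu_\pm$.

\section{Practical recommendations}
\label{sec:practice}

First, the set $\hC$ need not be an interval. Its convex hull satisfies all three theorems and is easier to report. An empty $\hC(B)$ rejects the BAMA model at level $\zeta$.

Second, with few studies we suggest using only (C1) and (C2). They give a closed-form interval for which Theorem~\ref{thm:valid}(a)--(c) hold. The other two checks are designed for large $J$, and we have not tuned their constants.

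Third, (C3) is a linear feasibility problem in $H$. The critical value in (C4) involves a supremum over many effects, but Lemma~\ref{lem:self} bounds it using only the largest fourth moment and the smallest variance of each $h_j(\hat\tau_j)$ over $\tau_j\in[t-B,t+B]$. The theorems remain true with that bound in place of $q$.

\section{Example}
\label{sec:example}

Take $\zeta=0.05$, $B=1.75$, equal variances, and effects that range from $-1$ to $2$ with mean $0.5$. The identified set is $[0.25,0.75]$.

Suppose first that $J=8$ and $\sigma_j=0.05$, with four estimates at $-1$ and four at $2$. Then $\cC_{\FE}\approx[-1.28,2.28]$. Since $c_J<3.7$, check (C2) alone gives $\hC\subseteq[0.065,0.935]$.

Now let $J\to\infty$ at any fixed variance. The folded-normal interval tends to $[-1.25,2.25]$, seven times the length of the identified set. Its maximum bias for significance tends to $0.5$, whereas $\overline B(\hC)$ tends to $2$. If $G$ has two equally likely atoms, the endpoints of $\hC$ converge at rate $J^{-1/2}$. If $G$ is uniform, $\cT_1,\ldots,\cT_4$ have lengths $3.50$, $1.77$, $1.18$ and $0.92$, and the constant in Theorem~\ref{thm:diffuse}(c) is $3\,\mathrm j_0^2\approx17.35$.

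In both cases the standard deviation of $G$ exceeds its mean. By Proposition~1 of \citet{zou2026}, their rule then declares a null result with probability tending to one. Yet for every $B\in(1.5,2)$ the BAMA model holds, and $\hC(B)$ is nonempty and excludes zero with probability tending to one.

\section{Conclusion and future work}
\label{sec:conclusion}

Under a bound on the biases, heterogeneity is informative about the target. The adaptive BAMA set uses this information with finite-sample validity, at negligible cost when the studies agree, and with first-order optimal endpoints for clustered and diffuse effects.

The efficiency results are asymptotic and pointwise in $G$, and the approximation in Theorem~\ref{thm:diffuse}(c) should not be expected to be accurate at moderate $J$. For singular $G$ with infinite support we state only consistency. We do not treat efficiency for unbounded effects or at the boundary $B=W/2$. Checks (C2)--(C4) also use the normality of each estimate, so an extension to approximately normal estimates would be useful.

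\clearpage
\appendix
\numberwithin{equation}{section}
\renewcommand{\thelemma}{\thesection.\arabic{lemma}}

\begin{center}
{\Large\bfseries Supplementary Materials}
\end{center}

Appendix~\ref{app:lemmas} collects five lemmas. Appendix~\ref{app:valid} proves the results of Section~\ref{sec:adaptive}, and Appendix~\ref{app:eff} proves those of Section~\ref{sec:efficiency}.

\section{Proofs}

We write $K$ for constants that do not depend on $J$ or on the degree of any polynomial, and ``w.h.p.'' for ``with probability tending to one.'' We say that $[l,u]=[t-B,t+B]$ passes a check if $t$ passes it at bias bound $B$. Checks (C2) and (C3) are \emph{monotone}: if an interval passes them, so does every larger interval.

In the asymptotic statements, only bounded $B$ matter, and $\hat\tau_{\FE}$ lies in a fixed bounded set w.h.p. By \eqref{eq:L}, there is thus a constant $R\geq\max(1,s)$ such that, w.h.p., $[-R,R]$ contains the effects and every relevant interval that passes (C1). We consider only such intervals. Under Assumption~\ref{ass:G}, we also have $\hat\tau_{\FE}\to\mu$ in probability.

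\subsection{Lemmas}
\label{app:lemmas}

Lemma~\ref{lem:band} controls the errors of (C2) and (C3).

\begin{lemma}
\label{lem:band}
For fixed effects, $\PP(\|\hat F-F_{G_J}\|_\infty>\epsilon_J)\leq\alpha$. Under Assumption~\ref{ass:G}, the same holds with $G$ in place of $G_J$. If the effects, fixed or random, lie in a fixed interval $[l,u]$, then $[l,u]$ passes (C2) and (C3) with probability at least $1-2\alpha$.
\end{lemma}

\begin{proof}
In either setting, $\hat F(y)$ is an average of independent variables in $[0,1]$, and its mean $F(y)$ is a continuous distribution function. Apply Hoeffding's inequality at the $J-1$ points where $F=i/J$. With probability at least $1-\alpha$, all deviations at these points are at most $\epsilon_J-1/J$. Monotonicity of $\hat F$ and $F$ gives the uniform bound. For the last claim, condition on the effects, take $H=G_J$ in (C3), and use a union bound in (C2).
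\end{proof}

Lemma~\ref{lem:moment} turns closeness of distribution functions into closeness of moments. For a polynomial $g$, let $\|g\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

\begin{lemma}
\label{lem:moment}
Fix $\gamma\in(0,1)$. Let $H,H'$ be distributions on $[-R,R]$ with $\|F_H-F_{H'}\|_\infty\leq\epsilon$. For every polynomial $g$ of degree $d\geq1$,
\[
\Big|\int g\,d(H-H')\Big|\leq\|g\|_1(Kd)^{d/2}\epsilon^{1-\gamma},
\]
where $K\geq1$ depends only on $R$ and $\gamma$.
\end{lemma}

\begin{proof}
Let $Z\sim N(0,1)$ and $P_k(y)=s^k\He_k(y/s)=\E(y+\mathrm isZ)^k$. Since $\E P_k(x+sZ)=x^k$, integration by parts gives
\[
\int x^k\,d(H-H')=-\int P_k'(y)\{F_H(y)-F_{H'}(y)\}\,dy .
\]
Because $s\leq R$, we have $|P_k'(y)|\leq k\,\E(|y|+R|Z|)^{k-1}$ and
\[
|F_H(y)-F_{H'}(y)|\leq\min\big\{\epsilon,e^{-(|y|-R)_+^2/(2R^2)}\big\}
\leq\epsilon^{1-\gamma}e^{-\gamma(|y|-R)_+^2/(2R^2)} .
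\]
The bound $\E|Z|^k\leq k^{k/2}$ now shows that the integral is at most $(Kk)^{k/2}\epsilon^{1-\gamma}$ in absolute value. Sum over the monomials of $g$.
\end{proof}

Lemma~\ref{lem:self} bounds the critical value in (C4).

\begin{lemma}
\label{lem:self}
Let $X_j$ be independent with $\E X_j\leq0$. Put $V=\sum_j\Var X_j>0$ and $\omega=V^{-2}\sum_j\E X_j^4$. For $z>0$,
\[
\PP\Big\{\sum_jX_j>z\Big(\sum_jX_j^2\Big)^{1/2}\Big\}\leq1-\Phi(z)+6\omega^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $\delta=\omega^{1/3}$; we may assume $\delta\leq1/6$. Since $\E\sum_jX_j^2\geq V$, Chebyshev's inequality gives $\PP\{\sum_jX_j^2<(1-\delta)V\}\leq\omega/\delta^2=\delta$. Outside this event, the event in the lemma implies $\sum_j(X_j-\E X_j)>z\sqrt{(1-\delta)V}$. By the Cauchy--Schwarz inequality,
\[
V^{-3/2}\sum_j\E|X_j-\E X_j|^3\leq4\sqrt\omega\leq4\delta .
\]
The Berry--Esseen inequality, which holds with constant one, bounds the required probability by $1-\Phi(z\sqrt{1-\delta})+5\delta$. Finally,
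\[
\Phi(z)-\Phi(z\sqrt{1-\delta})\leq\{(1-\delta)^{-1/2}-1\}\sup_xx\phi_1(x)\leq\delta.
\qedhere
\]
\end{proof}

We use the following classical facts for $G$ with infinite support \citep[Chapters 2 and 3]{szego1975}. The zeros of $p_n$ are simple, lie in $(a_-,a_+)$, and strictly interlace with those of $p_{n+1}$. They carry a distribution $G^{(n)}$, the Gauss quadrature, that has the same moments as $G$ up to order $2n-1$. If $\kappa_n>0$ is the leading coefficient of $p_n$, the Hankel determinant $D_k$ of the moments of orders $0,\ldots,2k$ equals $\prod_{n=0}^k\kappa_n^{-2}$. Lemma~\ref{lem:op} adds two estimates.

\begin{lemma}
\label{lem:op}
\begin{enumerate}[label=(\alph*)]
\item If $G$ has a nonzero absolutely continuous part, then $\kappa_n\leq K^n$.
\item For $G$ as in Theorem~\ref{thm:diffuse}(c), $n^2(a_+-u_n)\to W\mathrm j_{\nu_+}^2/4$ and $n^2(l_n-a_-)\to W\mathrm j_{\nu_-}^2/4$.
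\end{enumerate}
\end{lemma}

\begin{proof}
For (a), choose $c>0$ and a set $A$ of Lebesgue measure $|A|>0$ on which $G$ dominates $c$ times Lebesgue measure. For every real $a$, the average of $\log|x-a|$ over $A$ is at least its average over $[a-|A|/2,a+|A|/2]$, which is $\log\{|A|/(2e)\}$. Factoring $p_n$ and applying Jensen's inequality gives
\[
\kappa_n^{-2}=\int(p_n/\kappa_n)^2\,dG\geq c|A|\{|A|/(2e)\}^{2n}.
\]

For (b), rescale the support to $[0,1]$; by symmetry it suffices to treat $u_n$. Exactness of the quadrature gives
\[
e_n(G):=1-u_n=\min_{\deg p<n}\frac{\int(1-x)p^2\,dG}{\int p^2\,dG}.
\]
Theorem~8.1.2 of \citet{szego1975} states that the largest zero $\cos\theta_n$ of the Jacobi polynomial $P_n^{(\nu_+,\nu_-)}$ satisfies $n\theta_n\to\mathrm j_{\nu_+}$. This is the claim for constant $\psi$.

Let $G',G''$ be this beta distribution and $G$, in either order. Then $\rho=dG''/dG'$ is continuous and positive on $[0,1]$, so both $e_n(G')$ and $e_n(G'')$ are $O(n^{-2})$. Let $p$ attain $e_n(G')$ with $\int p^2dG'=1$, let $X$ have law $p^2dG'$, and put $k=\lceil\sqrt n\rceil$. The polynomial $x^kp$ gives
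\[
e_{n+k}(G'')\leq\frac{\sup_{x\in[0,1]}x^{2k}\rho(x)}{\E\{X^{2k}\rho(X)\}}\,e_n(G').
\]
The numerator tends to $\rho(1)$. So does the denominator, because $k\,\E(1-X)=k\,e_n(G')\to0$. Hence $e_{n+k}(G'')\leq\{1+o(1)\}e_n(G')$ in both orders. Since $e_n$ is nonincreasing in $n$ and $k=o(n)$, the two distributions have the same limit of $n^2e_n$.
\end{proof}

Lemma~\ref{lem:pilot} shows that the pilot tells the two regimes apart.

\begin{lemma}
\label{lem:pilot}
Suppose Assumption~\ref{ass:G} holds. If $G$ is supported on exactly $m$ points, then $\tilde m=m$ w.h.p.\ and $\tilde\vartheta-\vartheta_0=O_{\PP}(J^{-2/5})$. If $G$ has a nonzero absolutely continuous part, then w.h.p.\ the pilot returns nothing.
\end{lemma}

\begin{proof}
Let $\mu_k$ be the moments of $G$. The representation of $\He_k$ in the proof of Lemma~\ref{lem:moment} gives $\E\tilde\mu_k=\mu_k$ and $\Var\tilde\mu_k\leq(Kk)^k/J_0$. By Chebyshev's inequality, w.h.p.\ $|\tilde\mu_k-\mu_k|\leq J^{-1/3}$ for all $k\leq4+2\log\log J$. Expanding the determinants then gives, uniformly in $1\leq k\leq2+\log\log J$,
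\[
|\tilde D_k-D_k|\leq K^{k^2}J^{-1/3}=J^{-1/3+o(1)}.
\]
The threshold for $\tilde D_k$ is $J^{-1/4+o(1)}$. If $G$ has an absolutely continuous part, Lemma~\ref{lem:op}(a) gives $D_k\geq K^{-k^2}=J^{-o(1)}$, so no $k$ qualifies.

If $G$ has $m$ support points, then $D_1,\ldots,D_{m-1}>0=D_m$, so $\tilde m=m$. The atoms are the simple zeros of the monic orthogonal polynomial of degree $m$, whose coefficients solve a nonsingular Hankel system. The weights solve a Vandermonde system. Both are therefore smooth functions of the first $2m-1$ moments near those of $G$, and these moments are estimated with error $O_{\PP}(J_0^{-1/2})$.
\end{proof}

\subsection{Adaptive BAMA}
\label{app:valid}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
By reflection, it suffices to treat $h=h^+_{\vartheta,\sigma}$. Write $f=f_{\vartheta,\sigma}$ and $g(\theta)=\int h(y)\phi_\sigma(y-\theta)\,dy$. Since $|h(y)|\leq K(1+|y|)$, we may differentiate under the integral.

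Orthogonality to the scores for the weights gives $g(x_i)=g(x_m)$ for all $i$. Since $\sum_iw_ig(x_i)=\int hf=0$, these values vanish. Orthogonality to the score for $x_i$ gives $g'(x_i)=0$ for $i<m$, while $w_mg'(x_m)=\cI_+(\vartheta,\sigma)>0$. This accounts for $2m-1$ zeros of $g$, counted with multiplicity. We show that there are no more.

By Rolle's theorem and induction, a nonzero function $\sum_iQ_i(y)e^{\lambda_iy}$, with distinct real $\lambda_i$ and polynomials $Q_i$ of degree less than $r_i$, has at most $\sum_ir_i-1$ real zeros counted with multiplicity. The function $hf/\phi_\sigma$ has this form with $m$ exponents and $r_i=2$. Hence $h$ changes sign at $k\leq2m-1$ points.

Suppose $g$ has at least $k+1$ zeros. Choose distinct zeros $\theta_i$ and positive integers $r_i$, not exceeding their multiplicities, with $\sum_ir_i=k+1$. The equations $g^{(r)}(\theta_i)=0$ for $r<r_i$ say that $\int h\phi_\sigma U=0$ for every $U$ in the $(k+1)$-dimensional space
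\[
\Big\{\sum_iQ_i(y)e^{\theta_iy/\sigma^2}:\deg Q_i<r_i\Big\}.
\]
Some nonzero $U$ in this space vanishes at the $k$ sign changes of $h$. By the zero count above, these zeros of $U$ are simple and it has no others. Thus $hU$ has constant sign and finitely many zeros, which contradicts $\int h\phi_\sigma U=0$.

Therefore $g$ has zeros of order exactly two at $x_1,\ldots,x_{m-1}$, a simple zero at $x_m$, and no other zeros. It changes sign only at $x_m$, where it is increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Let $\max_j|\tau_j-t|\leq B$ and $\Delta=\E\hat\tau_{\FE}-t$, so $|\Delta|\leq B$. Check (C1) fails with probability at most $\zeta'$, because $|N(x,1)|$ is stochastically increasing in $|x|$. Conditioning on the pilot shows that (C4) also fails with probability at most $\zeta'$.

Put $\delta=z_{1-\alpha/2}\sigma_{\FE}$. The event $\mathcal E=\{|\hat\tau_{\FE}-t-\Delta|\leq\delta\}$ has probability $1-\alpha$. If $|\Delta|\leq B-\delta$, then (C1) holds on $\mathcal E$ by \eqref{eq:L}. If $|\Delta|>B-\delta$, then \eqref{eq:guard} fails on $\mathcal E$, so (C4) holds. The case distinction is not random. Hence (C1) or (C4) fails with probability at most $\zeta'+\alpha$. Lemma~\ref{lem:band} adds $2\alpha$, which proves (a).

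For $L\geq x\geq0$, the hazard rate of $|N(x,1)|$ at $L$ is
\[
\frac{\phi_1(L-x)+\phi_1(L+x)}{\Phi(x-L)+\Phi(-x-L)}\geq\sqrt{2/\pi},
\]
since the normal hazard rate is increasing. By \eqref{eq:L}, $L_\zeta(x)\geq x$. Integrating from $L_\zeta(x)$ to $L_{\zeta'}(x)$ gives
\[
\sqrt{2/\pi}\,\{L_{\zeta'}(x)-L_\zeta(x)\}\leq\log(\zeta/\zeta')=\log(1+1/J)\leq1/J .
\]
With (C1), this proves (b). Part (c) follows from (C2) on the event that $|\hat\tau_j-\tau_j|\leq c_J\sigma_j$ for all $j$.

For (d), let $G$ be the limit of $G_J$ and put $3\beta=\int(x-a_++\eta)_+\,dG>0$. Choose a polynomial $g$ within $\beta$ of $(x-a_++\eta)_+-\beta$ on $[-R,R]$. Then $g\leq0$ on $[-R,a_+-\eta]$ and $\int g\,dG_J\to\int g\,dG\geq\beta$. By Lemmas~\ref{lem:band} and~\ref{lem:moment}, w.h.p.\ every $H$ on $[-R,R]$ with $\|\hat F-F_H\|_\infty\leq\epsilon_J$ has $\int g\,dH>0$. Thus every $[l,u]\subseteq[-R,R]$ that passes (C3) has $u>a_+-\eta$ and, by reflection, $l<a_-+\eta$. Apply this to $[t-B,t+B]$ and to $[-B,B]$.
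\end{proof}

\subsection{Efficiency of adaptive BAMA}
\label{app:eff}

\subsubsection{Clustered effects}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
By reflection, it suffices to treat the statements involving $\sigma_+$. They concern intervals $[l(u),u]$, where $l(u)=u-2B$ in (a) and (b), and $l(u)=-u$ with $u\geq0$ in (c). In both cases there is $\eta>0$ such that, for large $J$,
\begin{equation}
\label{eq:slack}
l(u)\leq a_--\eta\quad\text{whenever}\quad|u-a_+|\leq J^{-2/5}.
\end{equation}
Let $\hat u$ be the infimum of the $u$ for which $[l(u),u]$ passes all checks. It equals $\inf\hC+B$ in the first case and $\overline B(\hC)$ in the second. Write $z=z_{1-\zeta}$ and $u(r)=a_+-r\sigma_+$.

The following bounds hold uniformly for $\vartheta$ in a small closed ball around $\vartheta_0$ and for $\sigma$ in the compact set of Assumption~\ref{ass:G}. The $k$th derivatives of $f_{\vartheta,\sigma}$ in $\vartheta$, for $k\leq3$, are bounded by $K(1+|y|)^kf_{\vartheta,\sigma}$. The information matrix is smooth and positive definite. Hence
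\[
h^+_{\vartheta,\sigma}=v(\vartheta,\sigma)^\top\nabla_\vartheta\log f_{\vartheta,\sigma}
\]
for a smooth vector $v$ whose $x_m$-coordinate is one. The function $h^+_{\vartheta,\sigma}$, its first two derivatives, and the first three derivatives of $\log f_{\vartheta,\sigma}$ are bounded by $K(1+|y|)^3$. In particular, $\sigma_+\asymp J^{-1/2}$, and Lyapunov's theorem gives
\[
Z_J=\sigma_+\sum_{j=1}^Jh^+_{\vartheta_0,\sigma_j}(\hat\tau_j)\Rightarrow N(0,1).
\]

\emph{Step 1: the lower bounds.} Fix $r\geq0$. Let $\QQ$ be the law of the estimates when the effects are independent and $\tau_j$ has the $m$-point distribution with parameter $\vartheta_0-r\sigma_+v(\vartheta_0,\sigma_j)$. Each of these distributions has largest atom $u(r)$. By \eqref{eq:slack}, all are supported on $[l(u(r)),u(r)]$ for large $J$. A third-order Taylor expansion, the information identity and Chebyshev's inequality give
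\[
\log\frac{d\QQ}{d\PP}=-rZ_J-\frac{r^2}{2}+o_{\PP}(1).
\]
By Le Cam's first and third lemmas, $\PP$ and $\QQ$ are mutually contiguous, and $Z_J\Rightarrow N(-r,1)$ under $\QQ$.

Take the bias bound to be the half-length of $[l(u(r)),u(r)]$. Conditioning on the effects shows that a valid set omits the midpoint of this interval with $\QQ$-probability at most $\zeta$. By the Neyman--Pearson lemma, it does so with $\PP$-probability at most $\Phi(r-z)+o(1)$. This proves (b) and the lower bound in (c).

Moreover, by Lemma~\ref{lem:band}, $[l(u(r)),u(r)]$ fails (C2) or (C3) with $\QQ$-probability at most $2\alpha\to0$. By contiguity, it passes both w.h.p.\ under $\PP$. For fixed $r<0$ the interval contains the support of $G$, so the same conclusion follows directly from Lemma~\ref{lem:band}.

\emph{Step 2: distant values of $u$.} Let $g(x)=(x-u)\prod_{i<m}(x-x_i)^2$, where the $x_i$ are the atoms of $G$. Then $\int g\,dG=c(a_+-u)$ for a constant $c>0$, while $\int g\,dH\leq0$ for every $H$ on $[-R,u]$. Apply Lemma~\ref{lem:band}, and Lemma~\ref{lem:moment} with $\gamma=1/10$. W.h.p., every $[l,u]\subseteq[-R,R]$ that passes (C3) satisfies
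\[
a_+-u\leq K\epsilon_J^{9/10}\leq J^{-2/5}.
\]

\emph{Step 3: nearby values of $u$.} We claim that w.h.p., uniformly over $|u-a_+|\leq J^{-2/5}$, the interval $[l(u),u]$ passes both (C1) and (C4) if and only if
\begin{equation}
\label{eq:local}
Z_J+\{1+o_{\PP}(1)\}\frac{a_+-u}{\sigma_+}\leq z+o_{\PP}(1).
\end{equation}

Suppose $m=1$. By Lemma~\ref{lem:pilot}, the score test is inactive. By \eqref{eq:slack}, the half-length of the interval is bounded away from zero and its midpoint is below $\hat\tau_{\FE}$. Since $L_{\zeta'}(x)-x\to z$ as $x,J\to\infty$, check (C1) reads $(\hat\tau_{\FE}-u)/\sigma_{\FE}\leq z+o(1)$. This is \eqref{eq:local}, because $\sigma_+=\sigma_{\FE}$ and $Z_J=(\hat\tau_{\FE}-a_+)/\sigma_{\FE}$.

Suppose $m\geq2$. Then $\mu\in(a_-,a_+)$ and $z_{1-\alpha/2}\sigma_{\FE}\to0$, so (C1) and \eqref{eq:guard} hold w.h.p. By \eqref{eq:slack} and Lemma~\ref{lem:pilot}, the score test is active and uses $h^+_{\vartheta,\sigma_j}$, where $\vartheta$ has largest atom $u$ and $\vartheta-\vartheta_0=O_{\PP}(J^{-2/5})$.

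We first bound $q$. For any fixed effects in $[l(u),u]$, the summands $h_j(\hat\tau_j)$ have nonpositive means by Proposition~\ref{prop:sign}. Their fourth moments are bounded. Their variances are bounded away from zero, being positive continuous functions of $(\vartheta,\sigma_j,\tau_j)$ on a compact set. Lemma~\ref{lem:self} applies with $\omega=O(1/J)$ and gives $q=z+o(1)$ uniformly.

We next expand $S$ under $\PP$. Differentiating $\int h^+_{\vartheta,\sigma}f_{\vartheta,\sigma}=0$ shows that $\E\nabla_\vartheta h^+_{\vartheta_0,\sigma_j}(\hat\tau_j)$ has $x_m$-coordinate $-\cI_+(\vartheta_0,\sigma_j)$ and all other coordinates zero. The sum of these gradients differs from its mean by $O_{\PP}(J^{1/2})$. The sum of the second derivatives is $O_{\PP}(J)$, uniformly over the ball. Taylor's theorem therefore gives
\[
\sum_{j>J_0}h^+_{\vartheta,\sigma_j}(\hat\tau_j)
=\sum_{j>J_0}h^+_{\vartheta_0,\sigma_j}(\hat\tau_j)
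+(a_+-u)\sum_{j>J_0}\cI_+(\vartheta_0,\sigma_j)+O_{\PP}(J^{1/5}).
\]
The same derivative bounds and $J_0=o(J)$ give $\sigma_+^2\sum_{j>J_0}h^+_{\vartheta,\sigma_j}(\hat\tau_j)^2=1+o_{\PP}(1)$. The pilot terms contribute $o_{\PP}(1)$ to $Z_J$. Hence $S\leq q$ is \eqref{eq:local}.

\emph{Step 4: the limit law.} Fix $r\in\R$ and $\delta>0$. Outside an event of vanishing probability, two implications hold. If $Z_J+r<z-\delta$, then $\hat u\leq u(r)$ by Steps 1 and 3. If $Z_J+r>z+\delta$, then every $u\leq u(r)$ fails some check by Steps 2 and 3, so $\hat u\geq u(r)$. Letting $\delta\downarrow0$ gives
\[
\limsup\PP\{\hat u<u(r)\}\leq\Phi(z-r)\leq\liminf\PP\{\hat u\leq u(r)\}.
\]
Since $r$ is arbitrary, $(\hat u-a_+)/\sigma_+\Rightarrow N(-z,1)$. This proves (a) and the rest of (c).
\end{proof}

\subsubsection{Diffuse effects}

\begin{proof}[Proof of Theorem~\ref{thm:diffuse}]
We use throughout that $2n_\pm\log n_\pm=\{1\pm\eta+o(1)\}\log J$ and $K^{n_\pm}=J^{o(1)}$.

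\emph{Step 1: intervals that are rejected.} Let $n=n_-$ and $p(x)=p_n(x)/(x-u_n)$, and define
\[
g(x)=(x-u_n)\{p(x)+p_n(x)/W\}^2 .
\]
Then $g\leq0$ on $(-\infty,u_n]$. Orthonormality gives
\[
\int g\,dG=\int p_np\,dG+\frac2W\int p_n^2\,dG+\frac1{W^2}\int(x-u_n)p_n^2\,dG
\geq0+\frac2W-\frac1W=\frac1W .
\]
The degree of $g$ is $2n+1$. Factoring $p_n$ and using Lemma~\ref{lem:op}(a) gives $\|g\|_1\leq K^n$. Apply Lemma~\ref{lem:band}, and Lemma~\ref{lem:moment} with $\gamma=\eta/2$. W.h.p., every $H$ on $[-R,R]$ with $\|\hat F-F_H\|_\infty\leq\epsilon_J$ satisfies
\[
\Big|\int g\,d(H-G)\Big|\leq J^{(1-\eta)/2+o(1)}J^{-(1-\eta/2)/2}=J^{-\eta/4+o(1)}\longrightarrow0 .
\]
Such an $H$ has $\int g\,dH>0$, so it puts mass above $u_n$. By reflection, it puts mass below $l_n$. Thus w.h.p.\ every interval that passes all checks contains $[l_{n_-},u_{n_-}]$. This gives $\hC\subseteq\cT_{n_-}$ and $\overline B(\hC)\geq M_{n_-}$.

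\emph{Step 2: the lower bound.} Let $n=n_+$, and let $\QQ$ be the law of the estimates when the effects are drawn independently from $G^{(n)}$. Translate so that $\mu=0$; both $G$ and $G^{(n)}$ are then supported on $[-W,W]$. Let $f$ and $f_n$ be their convolutions with $\phi_\sigma$. Jensen's inequality gives $f\geq e^{-W^2/(2\sigma^2)}\phi_\sigma$. The generating function of the Hermite polynomials gives
\[
\frac{f_n(y)-f(y)}{\phi_\sigma(y)}=\sum_{k\geq2n}\frac{\He_k(y/\sigma)}{\sigma^kk!}\int x^k\,d(G^{(n)}-G).
\]
By orthogonality, uniformly over the allowed $\sigma$,
\[
\int\frac{(f_n-f)^2}{f}\leq4e^{W^2/(2\sigma^2)}\sum_{k\geq2n}\frac{(W/\sigma)^{2k}}{k!}
\leq\frac{K^n}{(2n)!}=J^{-1-\eta+o(1)} .
\]
Hence $\chi^2(\QQ\,\|\,\PP)\leq(1+J^{-1-\eta+o(1)})^J-1\to0$, and the total variation distance between $\PP$ and $\QQ$ tends to zero.

Return to the original location. If $t\in\cT_n$, then $[t-B,t+B]\supseteq[l_n,u_n]$, so a valid set contains $t$ with $\QQ$-probability at least $1-\zeta$. The same applies to $t=0$ at bias bound $M_n$. Passing from $\QQ$ to $\PP$ proves (b).

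\emph{Step 3: intervals that are accepted.} By Lemma~\ref{lem:band}, $[l_{n_+},u_{n_+}]$ passes (C2) and (C3) w.h.p.\ under $\QQ$, and hence under $\PP$. By monotonicity, so does every larger interval. Since $l_2<\mu<u_2$, w.h.p.\ all these intervals contain $\hat\tau_{\FE}$ and so pass (C1). The score test is inactive w.h.p.\ by Lemma~\ref{lem:pilot}. Therefore $\cT_{n_+}\subseteq\hC$ and $\overline B(\hC)\leq M_{n_+}$, which completes (a).

\emph{Step 4: the constant.} By (a), w.h.p.
\[
a_+-u_{n_+}\leq(a_+-B)-\inf\hC\leq a_+-u_{n_-}.
\]
By Lemma~\ref{lem:op}(b),
\[
a_+-u_{n_\pm}=\frac{1+o(1)}{(1\pm\eta)^2}\,W\,\mathrm j_{\nu_+}^2\Big(\frac{\log\log J}{\log J}\Big)^2 .
\]
The set $\hC$ does not depend on $\eta$, so letting $\eta\downarrow0$ proves the first expansion in (c). For any other valid set, apply (b) with $\eta/2$ in place of $\eta$ at the point $t=u_{n_+}-B$, and note that $(1+\eta/2)^{-2}>1-\eta$. The upper endpoint is symmetric.
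\end{proof}

\end{document}
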